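\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\n{\mathbf{n}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\bt{\mathbf{t}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\bH{\mathbf{H}}
\def\I{\mathbf{I}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Two Concave Directions Make\\ Local DC Optimization Hard}
\author{Claude}
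\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-convex sparse learning problems are usually handled by difference of convex (DC) algorithms, which give up global optimality and aim for a stationary point. We show that this weaker goal is already hard when the concave part of the objective depends on two variables. Computing a Karush--Kuhn--Tucker point of a box-constrained quadratic program with two negative eigenvalues is complete for the class CLS. Getting within a constant distance of any stationary point is CLS-hard for least squares with the SCAD or MCP regularizer, even with an almost orthogonal design. The same holds for sparse transductive logistic regression with two unlabeled examples. For the quadratic models the threshold is sharp: with one concave direction, an exact local minimizer can be found in polynomial time. The proofs rest on a representation theorem, by which a convex quadratic program minus $k$ squares can reproduce any efficiently computable smooth landscape in $k$ variables.
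\end{abstract}

\section{Introduction}

High-dimensional prediction models are commonly required to use few variables. The Lasso \cite{tibshirani} achieves this with a convex penalty, at the price of shrinking large coefficients. Non-convex regularizers such as SCAD \cite{fanli}, MCP \cite{mcp}, the \emph{log} penalty \cite{candes} and the capped-$\ell_1$ penalty \cite{tzhang} reduce this bias. Non-convexity also enters through the loss, for instance when unlabeled examples are used to move a decision boundary away from the data.

Global minimization with such regularizers is NP-hard \cite{chen}. The usual response is to write the objective as a difference of convex (DC) functions and to settle for a stationary point \cite{dca,gist}. Rakotomamonjy, Flamary and Gasso \cite{source} designed a DC proximal Newton algorithm for reaching such points quickly, and applied it to a new model, sparse transductive logistic regression. Their result on the convergence of the iterates covers SCAD, whose concave part is smooth, and leaves out the capped-$\ell_1$ penalty.

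Results of this kind do not say how long one has to wait. In this work, we ask whether \emph{any} algorithm can approach a stationary point of these problems in polynomial time, and how much non-convexity it can tolerate. We measure non-convexity by the number of linear forms on which the concave part depends.

The answer is that two directions are too many. With two of them, the task is as hard as every problem in the class CLS, which contains the search for a high-precision stationary point of an arbitrary efficiently computable smooth function on a box. For SCAD and MCP regression, this holds with an almost orthogonal design, and even if a constant error is allowed on every coefficient. For the model of \cite{source}, two unlabeled examples are enough. In contrast, SCAD and MCP regression with one concave direction can be locally minimized in polynomial time. So can capped-$\ell_1$ regression on well-scaled data, with any number of concave directions. For least squares, the regularizer left out of the convergence theory is thus the tractable one.

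These results come from a theorem on quadratic programming. Pardalos and Vavasis \cite{pv} showed that one negative eigenvalue makes global minimization NP-hard. Fearnley, Goldberg, Hollender and Savani \cite{fghsqp} showed that finding a Karush--Kuhn--Tucker (KKT) point is CLS-complete, with no bound on the number of negative eigenvalues. We prove that two suffice. The proof does not use \cite{fghsqp}, and so it also gives a short proof of their theorem.

Section~\ref{sec:frame} presents the problems, the main results, the reduction scheme and related works. Section~\ref{sec:analysis} proves the representation theorem and the result on quadratic programs. Section~\ref{sec:learn} treats the learning problems, and Section~\ref{sec:conclu} concludes. One technical proof and the two algorithms are in the appendix.

\section{DC problems of small concave rank}
\label{sec:frame}

We consider problems of the form
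\begin{equation}\label{eq:prob}
\min_{\x\in\R^d} F(\x):=f(\x)+h_1(\x)-h_2(\x),
\end{equation}
with $f$ differentiable and $h_1,h_2$ convex. As in \cite{source}, a point $\x$ is \emph{stationary} if $\zero$ belongs to
$$
\partial F(\x):=\nabla f(\x)+\partial h_1(\x)-\partial h_2(\x).
$$
We say that $F$ has \emph{concave rank} at most $\nu$ if it is a convex function minus a convex function of $\nu$ linear forms. Three families are studied.

The first is box-constrained quadratic programming,
\begin{equation}\label{eq:qp}
\min_{\x\in[0,1]^d}\ \tfrac12\x^\top\bH\x+\bv^\top\x .
\end{equation}
Its stationary points are its KKT points. Here $\nu$ denotes the number of negative eigenvalues of $\bH$.

The second is sparse regression,
\begin{equation}\label{eq:ls}
F(\x)=\tfrac12\|\A\x-\y\|^2+\sum_{i=1}^d r(x_i).
\end{equation}
The penalty $r$ is even and continuous, $r(0)=0$, and for $s>0$
$$
r'(s)=\begin{cases}
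\min\big(\lambda,(\lambda-\mu(s-\lambda))_+\big)&\text{(SCAD)},\\
(\lambda-\mu s)_+&\text{(MCP)},\\
\lambda/(1+\mu s/\lambda)&\text{(\emph{log})},
\end{cases}
$$
where $\lambda,\mu>0$ are fixed rationals. We take $h_1=\lambda\|\cdot\|_1$, so that $h_2$ is smooth. In each case $r(s)+\mu s^2/2$ is convex. Here $\nu$ denotes the number of eigenvalues of $\A^\top\A$ smaller than $\mu$.

The third is the sparse transductive logistic regression of \cite{source},
\begin{align}\label{eq:trans}
F(\x)={}&\sum_{i=1}^{\ell}g(y_i\ba_i^\top\x)+\sum_{j=1}^{\ell_u}T(\bb_j^\top\x)\nonumber\\
&+\lambda\sum_{i=1}^d\min(|x_i|,\theta),
\end{align}
with labeled examples $(\ba_i,y_i)$ and unlabeled examples $\bb_j$. The losses are $g(s)=\log(1+e^{-s})$ and, for a fixed rational $\tau>0$,
$$
T(s)=1+\tfrac1\tau\big(g(s+\tau)+g(\tau-s)-g(s)-g(-s)\big).
$$
Again $h_1=\lambda\|\cdot\|_1$, and $\lambda,\theta$ are part of the input. For $\theta=\infty$ the regularizer is the $\ell_1$ norm and the concave rank is at most $\ell_u$.

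All data are rational and written in binary. A number has \emph{polynomial size} if its encoding has polynomial length. Whenever we choose a number sufficiently small or large, a value of polynomial size will do and can be computed in polynomial time. Norms without a subscript are Euclidean or spectral.

\subsection{Main results}

The class CLS was introduced in \cite{dp} and equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{fghs}. Its complete problems are not expected to have polynomial-time algorithms, and they have none under suitable cryptographic assumptions \cite{hy}. We use one fact about it.

\emph{The planar problem.} The input consists of rationals $\epsilon,L>0$ and a function $\psi:[0,1]^2\to\R$. The function is given by circuits from which $\psi$ and $\nabla\psi$ are evaluated in polynomial time, with the promise that $\nabla\psi$ is $L$-Lipschitz. The goal is to find $\p\in[0,1]^2$ such that, for $i=1,2$,
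\begin{equation}\label{eq:planar}
p_i>0\Rightarrow\partial_i\psi(\p)\le\epsilon,\qquad
p_i<1\Rightarrow\partial_i\psi(\p)\ge-\epsilon .
\end{equation}
This problem is CLS-hard \cite[Theorem~4.1]{fghs}.

\begin{theorem}\label{th:hard}
Each of the following tasks is CLS-hard. Distances to stationary points are in the $\ell_\infty$ norm.
\begin{enumerate}
\item[(i)] Given Problem (\ref{eq:qp}) with $\nu\le2$, find a point within $1/4$ of a stationary point.
\item[(ii)] Given Problem (\ref{eq:ls}) with SCAD or MCP, where $\nu\le2$, $\|\A^\top\A-\mu\I\|\le2^{-d}\mu$ and $\|\y\|=O(\sqrt d)$, find a point within $\lambda/(4\mu)$ of a stationary point.
\item[(iii)] Given Problem (\ref{eq:ls}) with the \emph{log} penalty, data as in (ii) and a rational $\epsilon'>0$, find $\x$ with $\dist(\zero,\partial F(\x))\le\epsilon'$.
\item[(iv)] Given Problem (\ref{eq:trans}) with $\ell_u=2$ and $F$ coercive, find a point within $1/4$ of a stationary point. This holds both for $\theta=\infty$ and for finite $\theta$.
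\end{enumerate}
\end{theorem}

Finding an exact KKT point of (\ref{eq:qp}) belongs to CLS \cite{fghsqp}, so it is CLS-complete for $\nu\le2$. Since local minimizers are stationary, the theorem also applies to them. The next result shows where hardness stops.

\begin{theorem}\label{th:easy}
\begin{enumerate}
\item[(i)] If $\nu\le1$, an exact local minimizer of Problem (\ref{eq:qp}), or of Problem (\ref{eq:ls}) with SCAD or MCP, can be computed in polynomial time.
\item[(ii)] Let $r(s)=\lambda\min(|s|,\theta)$, and let $L_A>0$ bound the squared norms of the columns of $\A$. An exact local minimizer of Problem (\ref{eq:ls}) is obtained by solving at most
$$
1+\frac{\|\y\|^2}{\lambda\min(\theta,\lambda/L_A)}
$$
convex quadratic programs.
\end{enumerate}
\end{theorem}

On the data of Theorem~\ref{th:hard}(ii), and for fixed $\lambda$ and $\theta$, the last bound is $O(d)$.

\subsection{Reduction scheme}

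We build a quadratic program whose minimum over all variables but two, denoted $\bt$, is a positive multiple of a fine discretization of $\psi$. The program is convex once $\bt$ is fixed. Hence the other variables are globally optimal at every stationary point, and they cannot create spurious solutions.

The difficulty is to evaluate an arbitrary circuit inside a convex program. Boolean gates can be enforced by linear inequalities when their inputs are bits, but reading bits from a real number is not a convex operation. We read them by folding an interval repeatedly. Each fold is a complementarity condition, and the violations of all these conditions add up to a quadratic function with a \emph{single} concave square. The bits are unreliable near a fold. We therefore use several shifted copies of the construction and keep the largest output. Algorithm~\ref{alg:red} lists the steps.

\begin{algorithm}[t]
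\caption{Reduction from the planar problem}
\label{alg:red}
\begin{algorithmic}[1]
\STATE Convexify $\psi$ and replace it by a maximum of tangent planes on an exponentially fine grid (Lemma~\ref{lem:model})
\STATE Read the nearby grid points from $\bt$ by folding (Lemma~\ref{lem:fold})
\STATE Evaluate their planes with linear constraints (Proposition~\ref{prop:rep})
\STATE Replace the constraints by the loss and regularizer of the target problem (Lemma~\ref{lem:transfer})
\STATE Obtain a point close to a stationary point of that problem
\STATE Round its coordinates and decode a solution of (\ref{eq:planar}) (Lemma~\ref{lem:decode})
\end{algorithmic}
\end{algorithm}

\subsection{Related works}

Table~\ref{tab:rel} collects the closest hardness results.

\begin{table}[t]
\caption{Hardness results according to the solution sought and the concave rank $\nu$. QP stands for quadratic programming.}
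\label{tab:rel}
\centering
\begin{tabular}{l|ccc}
Problem & Solution & $\nu$ & Hard for\\\hline
QP \cite{pv} & global minimizer & $1$ & NP\\
SCAD, MCP \cite{chen} & global minimizer & any & NP\\
QP \cite{az} & local minimizer & any & NP\\
box QP \cite{fghsqp} & stationary point & any & CLS\\\hline
box QP (here) & stationary point & $2$ & CLS\\
SCAD, MCP, \emph{log} (here) & stationary point & $2$ & CLS\\
transductive (here) & stationary point & $2$ & CLS\\\hline
\end{tabular}
\end{table}

For non-convex regularizers, the hardness results of Chen et al.\ \cite{chen} concern the optimal value. Most work on stationary points is positive. Under statistical assumptions, these points are accurate estimators \cite{loh} and a DC proximal Newton method finds good estimators quickly \cite{li}. Without such assumptions, asymptotic linear rates are known for SCAD and MCP \cite{jiao}. Theorem~\ref{th:hard} shows that these rates cannot be turned into polynomial time bounds, unless CLS is tractable. We know of no earlier hardness result for finding a stationary point of these estimators.

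For quadratic programs, Ahmadi and Zhang \cite{az} proved that approaching a local minimizer over a polytope is NP-hard. The reduction of \cite{fghsqp} also starts from the planar problem. It spends non-convex terms on every gate, and a large part of the proof controls the resulting errors on the gradient. Later works restrict the size of the coefficients \cite{deligkas} or make the objective bilinear \cite{apy}. To our knowledge, none of them bounds the number of negative eigenvalues. For fixed $\nu$, Vavasis \cite{vavasis} approximates the optimal value in time polynomial in the inverse of the accuracy. This agrees with our results, because our objectives are exponentially flat along a surface.

Several ingredients are borrowed. Repeated folding is the device of Ben-Tal and Nemirovski \cite{btn}, and its link with the square function appears in Yarotsky \cite{yarotsky}. One concave square already enforces many discrete choices in \cite{pv}. Taking a maximum of local pieces, grouped by residue classes of the grid, comes from the mesa construction of \cite{fghsqp}. Gates and products are linearized in the standard way \cite{mccormick}. Low-rank bimatrix games offer a parallel: rank one is solved by binary search \cite{adsul}, and Mehta \cite{mehta} obtains hardness at constant rank from a linear program whose \emph{solution} evaluates a circuit. In our setting the optimal \emph{value} has to be the prescribed function, with no other term left over. This is the new point, and it is the content of Proposition~\ref{prop:rep}.

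\section{Analysis}
\label{sec:analysis}

This section proves the representation theorem and then relates the stationary points of the resulting program to the planar problem. Throughout, $m=2^N$ with $N\ge4$, and the dimension $k$ is fixed. The functions that we represent are the following.

\begin{definition}
A \emph{local model} on $[0,m]^k$ is a function
$$
G(\bt)=\max_{\n\in\{0,\dots,m\}^k}\ell_\n(\bt),
$$
where the affine functions $\ell_\n$ have integer coefficients computed from $\n$ by a given Boolean circuit, and where for every $\bt$ the maximum is attained at some $\n$ with $\|\bt-\n\|_\infty\le4$. We write $V(\bt)=G(\bt)-\|\bt\|^2$.
\end{definition}

Given a planar instance, choose $m\ge34L/\epsilon$ and set $\bar\psi(\bt)=m^2\psi(\bt/m)/L$. The gradient of $\bar\psi$ is $1$-Lipschitz. Let $\psi_\n$ and $\bg_\n$ be $\bar\psi(\n)$ and $\nabla\bar\psi(\n)$ rounded to the nearest integers, and define
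\begin{equation}\label{eq:planes}
\ell_\n(\bt)=\psi_\n+\bg_\n^\top(\bt-\n)+2\n^\top\bt-\|\n\|^2 .
\end{equation}

\begin{lemma}\label{lem:model}
The planes (\ref{eq:planes}) define a local model on $[0,m]^2$, computable in polynomial time. Every $\n$ attaining the maximum at $\bt$ satisfies $\|\bt-\n\|<4$.
\end{lemma}

\textit{Proof:} The coefficients are computed from $\n$ in polynomial time, hence by a circuit that can be built in polynomial time. Put $\rho=\|\bt-\n\|$ and $E_\n=\ell_\n(\bt)-\|\bt\|^2-\bar\psi(\bt)$. Taylor's inequality and the rounding errors give
$$
|E_\n+\rho^2|\le\tfrac12+\rho+\tfrac12\rho^2 .
$$
The nearest grid point has $\rho\le1/\sqrt2$, and so $E_\n>-2$. Any grid point with $\rho\ge4$ has $E_\n\le-7/2$. \hfill$\square$\\

We now explain how grid points are read from one coordinate $t\in[0,m]$. Let $J=N+2$, let $q_j=2^{N+4-j}$ for $j<J$, and let $q_J=5$. Thus $q_N=16$ and $q_{N+1}=8$. For a residue $c\in\{0,\dots,15\}$, a \emph{chain} is a family of numbers $s_j^+,s_j^-\ge0$ such that
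\begin{equation}\label{eq:chain}
s_j^+-s_j^-=s_{j-1}-q_j,\qquad 1\le j\le J,
\end{equation}
where $s_0=t+24-c$ and $s_j=s_j^++s_j^-$. Its \emph{gap} is $\sum_js_j^+s_j^-$. There is a unique chain of gap zero, which we call \emph{exact}. Its values are $\bar s_0=s_0$ and $\bar s_j=|\bar s_{j-1}-q_j|$. A \emph{reading} of a chain is a vector $\w\in[0,1]^N$ such that
\begin{equation}\label{eq:read}
w_j\le s_j^++s_J^+,\qquad 1-w_j\le s_j^-+s_J^+
\end{equation}
for $1\le j\le N$. All these constraints are linear.

\begin{lemma}\label{lem:fold}
The gap of a chain equals $\frac14s_J^2-\frac14t^2$ plus an affine function of its variables. Moreover, every integer $n\in[-8,m+8]$ with $n\equiv c\pmod{16}$ has a \emph{code} $\bar\w\in\{0,1\}^N$, from which $n$ is computed in polynomial time, with the following properties.
\begin{enumerate}
\item[(a)] If $|t-n|\le8$, then $\bar\w$ is a reading of the exact chain.
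\item[(b)] If $|t-n|\le4$, every reading $\w$ of a chain of gap at most $\Gamma\le1/(16J^2)$ satisfies $\|\w-\bar\w\|_\infty\le4\Gamma$.
\end{enumerate}
\end{lemma}

\textit{Proof:} Equation (\ref{eq:chain}) gives $4s_j^+s_j^-=s_j^2-(s_{j-1}-q_j)^2$. The squares telescope:
$$
4\sum_{j=1}^Js_j^+s_j^-=s_J^2-s_0^2+\sum_{j=1}^J(2q_js_{j-1}-q_j^2).
$$
This proves the first claim.

Let $t$ range over $[n-8,n+8]$. The integer $n+24-c$ is positive and congruent to $8$ modulo $16$. Hence $s_0\in[0,m+40]\subset[0,2q_1]$, and the distance from $s_0$ to $16\mathbb Z$ is $8-|t-n|$. By induction, for $1\le j\le N$ we have $\bar s_j\in[0,q_j]$ and $\bar s_j\equiv\pm s_0\pmod{16}$. It follows that
\begin{equation}\label{eq:exact}
\bar s_j\ge8-|t-n|\quad(j\le N),\qquad \bar s_{N+1}=|t-n| .
\end{equation}
In particular, for $j\le N$, the continuous function $\bar s_{j-1}-q_j$ has a constant sign on $(n-8,n+8)$. Let $\bar w_j=1$ if this sign is positive and $\bar w_j=0$ otherwise. At $t=n$ we have $\bar s_N=8$, so the recursion $\bar s_{j-1}=q_j+(2\bar w_j-1)\bar s_j$ recovers $n$.

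For the exact chain, $s_J^+=(|t-n|-5)_+$. By (\ref{eq:exact}), $\bar s_j+s_J^+\ge3$ for $j\le N$. Since $\bar s_j$ equals $s_j^+$ when $\bar w_j=1$ and $s_j^-$ when $\bar w_j=0$, this proves (a).

For an arbitrary chain,
$$
s_j=|s_{j-1}-q_j|+2\min(s_j^+,s_j^-),
$$
and the minimum is at most $\sqrt\Gamma$. Thus $|s_j-\bar s_j|\le2j\sqrt\Gamma\le1/2$. When $|t-n|\le4$, Equation (\ref{eq:exact}) gives $|\bar s_{j-1}-q_j|\ge4$ for $j\le N$, and $\bar s_{J-1}-q_J\le-1$. For these indices, $s_j^+-s_j^-$ therefore has the same sign as in the exact chain and modulus at least $1/2$. The larger of $s_j^+,s_j^-$ is then at least $1/2$, so the smaller is at most $2\Gamma$. Hence $s_J^+\le2\Gamma$, $s_j^+\le2\Gamma$ if $\bar w_j=0$, and $s_j^-\le2\Gamma$ if $\bar w_j=1$. Inequalities (\ref{eq:read}) yield (b). \hfill$\square$\\

We can now state the representation theorem.

\begin{proposition}\label{prop:rep}
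Given a local model on $[0,m]^k$, one can compute in polynomial time a rational polytope $P$, whose points $\z$ have $\bt\in[0,m]^k$ as their first coordinates, a convex quadratic function $C$ and a number $\kappa\in(0,1)$ such that
$$
Q(\z):=C(\z)-(4+\kappa)\|\bt\|^2
$$
satisfies, for every $\bt\in[0,m]^k$,
\begin{equation}\label{eq:rep}
\min\{Q(\z):\z\in P,\ (z_1,\dots,z_k)=\bt\}=\kappa V(\bt).
\end{equation}
\end{proposition}

\textit{Proof:} We describe the program and then bound its value from both sides.

\noindent i) \underline{construction}. For each coordinate $t_i$ and each of the $16$ residues, introduce a chain. Let $\Gamma(\z)\ge0$ be the sum of all their gaps. Introduce also a scalar variable $u$. Put $t_0=1$, and let the integer $M_0$ bound the absolute values of the coefficients of all the $\ell_\n$.

For each $(c_1,\dots,c_k)\in\{0,\dots,15\}^k$, build a circuit of NAND gates acting as follows. It takes $k$ codes, for the residues $c_1,\dots,c_k$, and decodes them into an integer vector. It projects this vector onto $\{0,\dots,m\}^k$, obtaining $\n$. It outputs the binary digits $o_{ib}$ of the nonnegative coefficients in
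$$
\ell_\n(\bt)+M_0\sum_{i=0}^kt_i=\sum_{i=0}^k\sum_b2^bo_{ib}\,t_i .
$$
Each wire of this circuit becomes a variable in $[0,1]$. The $i$-th group of input wires must be a reading of the chain of $t_i$ with residue $c_i$. A gate with inputs $w',w''$ and output $w$ imposes
\begin{equation}\label{eq:nand}
w\ge1-w',\quad w\ge1-w'',\quad w\le2-w'-w''.
\end{equation}
For each output wire we add a variable $\pi_{ib}$, and we impose
\begin{gather}
\pi_{ib}\ge0,\qquad \pi_{ib}\ge t_i-m(1-o_{ib}),\label{eq:prod}\\
u\ge\sum_{i,b}2^b\pi_{ib}-M_0\sum_{i=0}^kt_i .\label{eq:epi}
\end{gather}
The $16^k$ circuits have separate wires and variables $\pi_{ib}$. They share $\bt$, the chains and $u$. Finally, $\bt$ is confined to $[0,m]^k$ and every other variable to $[-U,U]$, with $U$ fixed below. This defines $P$. By Lemma~\ref{lem:fold}, there is a convex quadratic $C$, equal to $\frac14\sum_{\rm chains}s_J^2$ plus an affine function, for which
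\begin{equation}\label{eq:Q}
Q(\z)=\Gamma(\z)+\kappa\,(u-\|\bt\|^2)\qquad\text{on }P .
\end{equation}

\noindent ii) \underline{upper bound}. Fix $\bt$ and take all chains exact. In each circuit, use as $i$-th input the code of an integer congruent to $c_i$ and within $8$ of $t_i$. This is allowed by Lemma~\ref{lem:fold}(a). Give all wires their Boolean values and set $\pi_{ib}=o_{ib}t_i$. The right side of (\ref{eq:epi}) is then $\ell_\n(\bt)$ for some grid point $\n$, so $u=G(\bt)$ is feasible. We choose $U\ge1$ large enough to bound all these values for all $\bt$. The resulting point lies in $P$ and has $Q=\kappa V(\bt)$.

\noindent iii) \underline{lower bound}. Let $\z\in P$ and write $\Gamma=\Gamma(\z)$. Choose $\n$ with $\ell_\n(\bt)=G(\bt)$ and $\|\bt-\n\|_\infty\le4$, and consider the circuit whose residues are those of $\n$.

Suppose first that $\Gamma\le1/(16J^2)$. By Lemma~\ref{lem:fold}(b), its inputs are within $4\Gamma$ of the codes of $\n$. By (\ref{eq:nand}), a gate at most doubles the largest distance to the correct Boolean values. If each circuit has at most $N_g$ gates, every output is within $2^{N_g+2}\Gamma$ of its correct value $\bar o_{ib}$. Then (\ref{eq:prod}) gives $\pi_{ib}\ge\bar o_{ib}t_i-2^{N_g+2}m\Gamma$, and (\ref{eq:epi}) gives
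\begin{equation}\label{eq:u}
u\ge G(\bt)-K_0\Gamma,
\end{equation}
where $K_0=32UJ^2+2^{N_g+2}m\sum_{i,b}2^b$. If instead $\Gamma>1/(16J^2)$, then $K_0\Gamma\ge2U\ge G(\bt)-u$, and (\ref{eq:u}) still holds. With $\kappa=1/(2K_0)$, Equation (\ref{eq:Q}) yields
\begin{equation}\label{eq:lower}
Q(\z)\ge\kappa V(\bt)+\tfrac12\Gamma(\z)\qquad\text{on }P,
\end{equation}
which proves (\ref{eq:rep}). There are polynomially many variables and constraints, and all numbers have polynomial size. \hfill$\square$\\

As an illustration, take $k=1$ and $\ell_n(t)=2nt-n^2-\phi(n)$, where $\phi$ is a Boolean formula in the digits of $n$. The minimum of $V$ is $-1/4$ if $\phi$ is unsatisfiable, and at most $-1$ otherwise. This recovers the theorem of \cite{pv}.

From now on $k=2$, and the local model is that of Lemma~\ref{lem:model}. We call $\z\in P$ \emph{$\epsilon_0$-stationary} if $\nabla Q(\z)^\top(\z'-\z)\ge-\epsilon_0$ for all $\z'\in P$. The next lemma shows that every such point displays a solution on its input wires.

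\begin{lemma}\label{lem:decode}
Let $\z$ be $\kappa^2$-stationary. Given its input wires up to an error $1/3$, a solution of (\ref{eq:planar}) can be computed in polynomial time.
\end{lemma}

\textit{Proof:} Since $C$ is convex, every $\z'\in P$ with first coordinates $\bt'$ satisfies $Q(\z')\ge Q(\z)-\kappa^2-5\|\bt'-\bt\|^2$. Using (\ref{eq:rep}) at $\bt'$ and (\ref{eq:lower}) at $\z$, we get, for all $\bt'\in[0,m]^2$,
\begin{equation}\label{eq:key}
\kappa V(\bt')\ge\kappa V(\bt)+\tfrac12\Gamma(\z)-\kappa^2-5\|\bt'-\bt\|^2 .
\end{equation}

Taking $\bt'=\bt$ gives $\Gamma(\z)\le2\kappa^2\le1/(16J^2)$. Let $\n$ attain the maximum at $\bt$. By Lemma~\ref{lem:fold}(b), the inputs of one circuit are within $8\kappa^2\le1/16$ of the codes of $\n$. Rounding the given values and decoding each of the $256$ circuits thus produces a list that contains $\n$.

Next, let $\e$ be a signed coordinate vector with $\bt+\e\in[0,m]^2$, and take $\bt'=\bt+\kappa\e$. Inequality (\ref{eq:key}) gives $V(\bt')-V(\bt)\ge-6\kappa$. If $\n'$ attains the maximum at $\bt'$, then $\|\n'-\bt\|\le5$ and $G(\bt)\ge\ell_{\n'}(\bt)$, so that
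\begin{align*}
V(\bt')-V(\bt)&\le\kappa\,\e^\top\big(\bg_{\n'}+2(\n'-\bt)\big)\\
&\le\kappa\,\big(\e^\top\nabla\bar\psi(\bt)+16\big).
\end{align*}
Therefore $\e^\top\nabla\bar\psi(\bt)\ge-22$.

Define $\hat n_i=0$ if $n_i\le5$, $\hat n_i=m$ if $n_i\ge m-5$, and $\hat n_i=n_i$ otherwise. Then $\|\hat\n-\bt\|\le4+5\sqrt2<12$. If $\hat n_i>0$, then $t_i\ge1$, so $\partial_i\bar\psi(\bt)\le22$ and $\partial_i\bar\psi(\hat\n)\le34$. Likewise, $\hat n_i<m$ implies $\partial_i\bar\psi(\hat\n)\ge-34$. As $34L/m\le\epsilon$, the point $\hat\n/m$ satisfies (\ref{eq:planar}). We find it by testing each candidate of the list. \hfill$\square$\\

Before removing the constraints, we put the program in a standard form. Introduce slack variables, rescale affinely to $[0,1]$ every variable that is not a wire, and add the complement $1-z_i$ of every variable. Keeping the names $P$ and $Q$, we obtain
\begin{gather}
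P=\{\z\in\R^d:\z\ge\zero,\ \B\z=\bbeta\}\subset[0,1]^d,\label{eq:P}\\
Q(\z)=\|\D\z\|^2-\chi\,(z_1^2+z_2^2)+\bv^\top\z\label{eq:Qstd}
\end{gather}
up to a constant, where $\chi>0$ and $\one^\top\z=d/2$ on $P$. This affine bijection preserves $\epsilon_0$-stationarity and the wires. After multiplying $Q$ by a small rational square, we may also assume
\begin{equation}\label{eq:norm}
\textstyle\sum_l\|\D_l\|+\sqrt\chi+\|\bv\|\le\sigma,
\end{equation}
where the $\D_l$ are the rows of $\D$ and $\sigma\le1/(2d)$ is as small as we wish. In particular, $\|\nabla^2Q\|\le1$, and $\|\nabla Q\|\le1$ on $P$. Let $\epsilon_0\le1$ be $\kappa^2$ times the same factor, and set $\xi=\epsilon_0/(200d)$.

By Hoffman's bound in its rational form \cite[Theorem~10.5]{schrijver}, there is a computable $K_1\ge1$ of polynomial size such that
\begin{equation}\label{eq:hoff}
\dist(\z,P)^2\le K_1\big(\|\B\z-\bbeta\|^2+\|\z_-\|^2\big)
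\end{equation}
for all $\z$, where $\z_-$ is the negative part of $\z$. The following lemma lets us replace $P$ by any steep convex penalty, and $Q$ by any close approximation.

\begin{lemma}\label{lem:transfer}
Let $R\in[1,\infty]$, let $W:\R^d\to[0,\infty]$ be convex and let $\tilde Q$ be differentiable. Writing $\Delta=\dist(\z,P)$, assume that
\begin{enumerate}
\item[(a)] $W\le\xi$ on $P$, and $W(\z)\ge\xi^{-1}\Delta\min(\Delta,R)$ for all $\z$;
\item[(b)] $\|\nabla\tilde Q-\nabla Q\|\le\xi$ on $P$, and for all $\z,\z'$,
$$\|\nabla\tilde Q(\z)-\nabla\tilde Q(\z')\|\le\min(\|\z-\z'\|,R).$$
\end{enumerate}
If $\dist(\zero,\nabla\tilde Q(\z)+\partial W(\z))\le\xi$, then a solution of (\ref{eq:planar}) can be computed in polynomial time from any $\hat\z$ with $\|\hat\z-\z\|_\infty\le1/4$.
\end{lemma}

\textit{Proof:} See Section~\ref{app:transfer}. \hfill$\square$\\

The result on quadratic programs is now immediate.

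\textit{Proof of Theorem~\ref{th:hard}(i):} Define
\begin{equation}\label{eq:QM}
Q_M(\z)=Q(\z)+M\|\B\z-\bbeta\|^2,\qquad M=K_1/\xi,
\end{equation}
and minimize $Q_M$ over $[0,1]^d$. Its Hessian is positive semidefinite on the subspace $z_1=z_2=0$, so $\nu\le2$. Take $\tilde Q=Q$ and $R=\infty$. Let $W(\z)=M\|\B\z-\bbeta\|^2$ on the box and $W=\infty$ outside. Lemma~\ref{lem:transfer} applies by (\ref{eq:hoff}). \hfill$\square$

\section{Learning problems}
\label{sec:learn}

We now realize the pair $(\tilde Q,W)$ with training data. In the first case the concave directions come from the regularizer, and in the second from the loss.

\subsection{Sparse Regression}

We let the design cancel the curvature of the penalty. What remains of the penalty then acts as a nonnegativity constraint.

\textit{Proof of Theorem~\ref{th:hard}(ii) and (iii):} Let $\alpha=\lambda$ for SCAD and $\alpha=0$ for the other two penalties, and define
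$$
\omega(s)=r(\alpha+s)-r(\alpha)-\lambda s+\tfrac12\mu s^2 .
$$
This function is convex and nonnegative. Since $r$ is $\lambda$-Lipschitz, $\omega(s)\ge\mu s^2/2$ for $s\le0$. For SCAD and MCP, $\omega$ vanishes on $[0,\lambda/\mu]$. For the \emph{log} penalty, $\omega(s)\le\mu^2s^3/(3\lambda)$ when $s\ge0$.

For parameters $\delta>0$ and $\eta\in(0,\lambda/\mu]$, write $\x=\alpha\one+\eta\z$ and set
$$
f(\x)=\tfrac12\mu\|\x-\alpha\one\|^2-\lambda\one^\top\x+\delta\eta^2Q_M(\z).
$$
Choose $\delta\le\mu/(2M)$ so small that $\delta\|\nabla^2Q_M\|\le2^{-d}\mu$ and $\delta\eta\|\nabla Q_M(-\alpha\one/\eta)\|\le1$ for all $\eta\in(0,\lambda/\mu]$. This is possible because $\nabla Q_M$ is affine. Take $\eta=\lambda/\mu$ for SCAD and MCP. For the \emph{log} penalty, take $\eta$ so small that $d\mu^2\eta\le3\lambda\delta\xi$.

We first check that $f$ is a least squares loss. Its Hessian $\mu\I+\delta\nabla^2Q_M$ is positive definite. Symmetric Gaussian elimination writes it as a positive rational combination of matrices $\bu\bu^\top$ with $\bu$ rational. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$. This gives a rational $\A$ with $\A^\top\A=\mu\I+\delta\nabla^2Q_M$, and so $\nu\le2$. With $\y=-\A(\A^\top\A)^{-1}\nabla f(\zero)$, we have $f(\x)=\frac12\|\A\x-\y\|^2$ up to a constant. Moreover $\|\nabla f(\zero)\|\le(\mu\alpha+\lambda)\sqrt d+1$, whence $\|\y\|=O(\sqrt d)$.

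Up to a constant, $F(\x)=\delta\eta^2\big(Q(\z)+W(\z)\big)$ with
$$
W(\z)=M\|\B\z-\bbeta\|^2+\frac1{\delta\eta^2}\sum_{i=1}^d\omega(\eta z_i).
$$
The choice of $\eta$ gives $W\le\xi$ on $P$. The choice of $\delta$ and (\ref{eq:hoff}) give
$$
W(\z)\ge M\big(\|\B\z-\bbeta\|^2+\|\z_-\|^2\big)\ge\xi^{-1}\dist(\z,P)^2 .
$$
Lemma~\ref{lem:transfer} applies with $\tilde Q=Q$ and $R=\infty$. Thus any point within $\eta/4$ of an $\x$ with $\dist(\zero,\partial F(\x))\le\delta\eta\xi$ yields a solution of the planar problem. This proves both statements. \hfill$\square$

\subsection{Sparse Transductive Logistic Regression}

Here the labeled examples and the $\ell_1$ norm build the polytope, and each unlabeled example supplies one concave square.

\textit{Proof of Theorem~\ref{th:hard}(iv):} Two examples with the same features $\ba$ and opposite labels, which we call a \emph{pair}, contribute $S(\ba^\top\x)$ to the loss, up to a constant, where $S(s)=2\log\cosh(s/2)$. The functions $S$ and $T$ are even, and
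$$
S''(0)=\tfrac12,\qquad T''(0)=\tfrac2\tau\big(g''(\tau)-g''(0)\big)<0 .
$$
The first three derivatives of $g$, $S$ and $T$ are bounded by $1$ in absolute value. We write $\x=\eta\z$ with $\eta=\log3$, and begin with $\theta=\infty$.

\subsubsection{The polytope}
Set $\lambda=1/(2d)$ and $\tilde\B=\B-\frac2d\bbeta\one^\top$. Use one example with features $\frac2d\one$ and label $+1$, and one pair for each row $\tilde\B_l$. With $s=\frac2d\one^\top\x$, these examples and the regularizer contribute, up to a constant,
\begin{align*}
W_0(\z)={}&\big[g(s)-g(\eta)+\tfrac14(s-\eta)\big]+2\lambda\|\x_-\|_1\\
&+\textstyle\sum_lS(\tilde\B_l\x).
\end{align*}
Since $g'(\eta)=-1/4$, the function $W_0$ is convex, nonnegative and zero on $P$. Each of its terms is at least a positive constant times $\min(\rho^2,|\rho|)/d$, where $\rho$ is the corresponding residual $s-\eta$, $(x_i)_-$ or $\tilde\B_l\x$. Also $\eta(\B\z-\bbeta)=\tilde\B\x+(s-\eta)\bbeta$. Together with (\ref{eq:hoff}), this gives a number $c_0>0$ of polynomial size such that $W_0(\z)\ge c_0\Delta\min(\Delta,1)$, where $\Delta=\dist(\z,P)$. Hence, for $0<\delta\le\min(1,c_0\xi)$, the function $W=\delta^{-2}W_0$ satisfies condition (a) of Lemma~\ref{lem:transfer} with $R=1/\delta$.

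\subsubsection{The objective}
Choose $\tilde\D$, $\tilde\chi$ and $\tilde\bv$, with entries in $\eta\mathbb Q$, close to $2\D$, $\sqrt{2\chi/|T''(0)|}$ and $2\bv$. We take them so close that the gradient of
$$
Q_0(\z)=\tfrac14\|\tilde\D\z\|^2+\tfrac12T''(0)\tilde\chi^2(z_1^2+z_2^2)+\tfrac12\tilde\bv^\top\z
$$
is within $\xi/2$ of $\nabla Q$ on $P$. With $\sigma$ small in (\ref{eq:norm}), we also have $\sum_l\|\tilde\D_l\|+2|\tilde\chi|+\|\tilde\bv\|\le1/4$. Let $\e_i$ denote the coordinate vectors, and add the following rational data:
\begin{itemize}
\item a pair with features $\delta\tilde\D_l^\top/\eta$ for each $l$;
\item a pair with features $\delta^2\e_i$ for each $i\le d$;
\item an example with features $\delta^2\tilde\bv/\eta$ and label $-1$;
\item the two unlabeled examples $\bb_j=\delta\tilde\chi\e_j/\eta$, $j=1,2$.
\end{itemize}
Then $F(\x)=\delta^2\big(\tilde Q(\z)+W(\z)\big)$ up to a constant, where
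\begin{align*}
\delta^2\tilde Q(\z)={}&\sum_lS(\delta\tilde\D_l\z)+\sum_{i=1}^dS(\delta^2\eta z_i)\\
&+g(-\delta^2\tilde\bv^\top\z)+\sum_{j=1}^2T(\delta\tilde\chi z_j).
\end{align*}
Take $\delta\le\min(c_0\xi,\xi/(4d))$. Taylor's formula at $0$ gives $\|\nabla\tilde Q-\nabla Q_0\|\le2\delta d\le\xi/2$ on $P$. The bounds on the derivatives give, on all of $\R^d$,
$$
\|\nabla^2\tilde Q\|\le\tfrac1{16}+2\delta^2\le1,\qquad
\|\nabla\tilde Q\|\le\tfrac1{4\delta}+\eta\sqrt d\le\tfrac1{2\delta}.
$$
So condition (b) holds. As $\eta>1$, Lemma~\ref{lem:transfer} proves the claim for $\theta=\infty$. The pairs with features $\delta^2\e_i$ make $F$ coercive.

\subsubsection{A finite cap}
For any $\theta$, every $\boldsymbol\zeta\in\partial h_1(\x)-\partial h_2(\x)$ satisfies $\x^\top\boldsymbol\zeta\ge0$. Thus $\x^\top\nabla f(\x)\le0$ at a stationary point, where $f$ is the loss. Now $sg'(s)\ge-1$, $sS'(s)\ge|s|-1$, and $sT'(s)\ge-c_T$ for a constant $c_T$, because $T'$ decays exponentially. Applying the second bound to the pairs $\delta^2\e_i$ gives $\delta^2\|\x\|_1\le\ell+2c_T$. For $\theta>(\ell+2c_T)/\delta^2$, the stationary points are therefore the same as for $\theta=\infty$. \hfill$\square$

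\section{Conclusions}
\label{sec:conclu}

This paper located the concave rank at which local DC optimization becomes hard. For box-constrained quadratic programs and for SCAD and MCP regression, rank one is solvable in polynomial time and rank two is CLS-hard. Rank two is also hard for the \emph{log} penalty and for sparse transductive logistic regression. The reason is that a convex program can evaluate any circuit on the digits of a real variable at the cost of one concave square. Unless CLS is tractable, no choice of metric, line search or DC decomposition can make the iterates approach a stationary point in polynomial time on all instances.

These are worst-case statements. Our instances are tuned to exponential precision, and they do not conflict with bounds that are polynomial in the inverse of a gradient tolerance. It remains to be seen whether local minimizers at rank two are harder than stationary points, for instance PLS-hard.

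\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

Let $\bar\z$ be the projection of $\z$ onto $P$. The subgradient inequality for $W$ gives, for all $\z'\in P$,
\begin{equation}\label{eq:sub}
\nabla\tilde Q(\z)^\top(\z'-\z)\ge W(\z)-\xi-\xi\|\z'-\z\| .
\end{equation}
By (b), $\|\nabla\tilde Q(\z)\|\le2+\min(\Delta,R)$. Taking $\z'=\bar\z$ and using (a), we obtain
$$
\xi^{-1}\Delta\min(\Delta,R)\le\xi+\Delta\big(3+\min(\Delta,R)\big).
$$
If $\Delta\ge\xi$, this implies $\min(\Delta,R)\le4\xi/(1-\xi)\le8\xi<R$. Hence $\Delta\le8\xi$ in all cases, and $\|\nabla\tilde Q(\z)-\nabla Q(\bar\z)\|\le9\xi$. Since $\|\z'-\z\|\le2\sqrt d$ for $\z'\in P$, Inequality (\ref{eq:sub}) now yields
$$
\nabla Q(\bar\z)^\top(\z'-\bar\z)\ge-\xi-20\sqrt d\,\xi-8\xi\ge-\epsilon_0 .
$$
So $\bar\z$ is $\epsilon_0$-stationary, which means $\kappa^2$-stationary before the rescaling of $Q$. Finally $\|\hat\z-\bar\z\|_\infty\le1/4+8\xi\le1/3$, and Lemma~\ref{lem:decode} applies. \hfill$\square$

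\subsection{One concave direction}

We prove Theorem~\ref{th:easy}(i). The method is a binary search, as in \cite{adsul}. In the three cases we can write
$$
F(\x)=\tfrac12\x^\top\bH\x+\bv^\top\x+\sum_i\varrho(x_i)+\text{constant},
$$
where $\varrho$ is the indicator function of $[0,1]$, or $\varrho(s)=r(s)+\mu s^2/2$ and $\bH=\A^\top\A-\mu\I$. The function $\varrho$ is convex and piecewise quadratic, and $F$ is bounded below. As $\nu\le1$, symmetric Gaussian elimination provides a rational $\bu\ne\zero$ such that $\bH+\bu\bu^\top\succeq0$. On the interval $I=\bu^\top\mathrm{dom}\,F$, define
$$
\varphi(t)=\min\{F(\x):\bu^\top\x=t\}.
$$
After splitting each variable according to the pieces of $\varrho$, this is a convex quadratic program, which is solved exactly in polynomial time \cite{ktk}. If $t^\star$ is a local minimizer of $\varphi$ and $\x^\star$ solves this program at $t^\star$, then $F(\x)\ge\varphi(\bu^\top\x)\ge F(\x^\star)$ near $\x^\star$. So it suffices to find such a $t^\star$.

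A point $\x$ is optimal at $t$ if and only if $\bu^\top\x=t$ and, for some $\zeta\in\R$, $(\zeta\bu-\bH\x-\bv)_i\in\partial\varrho(x_i)$ for all $i$. The graph of $\partial\varrho$ consists of finitely many segments and half-lines. Choosing one of them for each $i$ defines a polyhedron in $(\x,\zeta,t)$ with a description of polynomial size. When it is nonempty, its projection onto $t$ is a closed interval whose finite endpoints have polynomial size \cite[Chapter~10]{schrijver}. We split this interval at $0$ if it is all of $\R$. It is then the image of a segment or a ray of polynomial size in the polyhedron, along which each $x_i$ stays in one piece of $\varrho$.

Thus $I$ is covered by finitely many closed intervals, on each of which $\varphi$ is a quadratic with coefficients of polynomial size. We can therefore compute an integer $K$ of polynomial size that bounds the numerators and denominators of all their finite endpoints, and of the abscissas of the vertices of these parabolas.

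Let $\mathcal F$ be the set of fractions in $I\cap[-K,K]$ with denominator at most $K$. The function $\varphi$ is monotone between consecutive points of $\mathcal F$. Being bounded below, it does not decrease as one moves outward from the extreme points of $\mathcal F$. We maintain $t_-\le t_+$ in $\mathcal F$ such that $\varphi\ge\varphi(t_-)$ on the points of $I$ just left of $t_-$, and $\varphi\ge\varphi(t_+)$ on those just right of $t_+$. Initially, $t_-$ and $t_+$ are the extreme points.

While $t_-<t_+$, use continued fractions \cite[Chapter~6]{schrijver} to find consecutive $p,p'\in\mathcal F$ with $p\le(t_-+t_+)/2<p'$. Set $t_+=p$ if $\varphi(p)\le\varphi(p')$, and $t_-=p'$ otherwise. This preserves the property and at least halves $t_+-t_-$. Distinct points of $\mathcal F$ differ by at least $K^{-2}$. After $O(\log K)$ steps we have $t_-=t_+$, and this point is a local minimizer of $\varphi$. \hfill$\square$

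\subsection{The capped-$\ell_1$ penalty}

We prove Theorem~\ref{th:easy}(ii) by counting the stages of a multi-stage convex relaxation \cite{tzhang}. For $\mathcal S\subset\{1,\dots,d\}$, let
$$
F_{\mathcal S}(\x)=\tfrac12\|\A\x-\y\|^2+\lambda\sum_{i\notin\mathcal S}|x_i|+\lambda\theta|\mathcal S| .
$$
Start with $\mathcal S=\emptyset$, and let $\x$ minimize the convex function $F_{\mathcal S}$. If $|x_i|>\theta$ on $\mathcal S$ and $|x_i|<\theta$ outside $\mathcal S$, then $F=F_{\mathcal S}$ near $\x$, so $\x$ is a local minimizer of $F$. Otherwise, change the membership of one violating index $i$ and repeat.

If $i$ is added, then $|x_i|\ge\theta$ and the $i$-th partial derivative of the loss has modulus $\lambda$. The change does not increase the value at $\x$, and a step along coordinate $i$ lowers it by $\lambda^2/(2L_A)$. If $i$ is removed, then $|x_i|\le\theta$ and this derivative is zero. The change lowers the value at $\x$ by $\lambda(\theta-|x_i|)$. Moving $x_i$ toward zero by $s=\min(|x_i|,\lambda/L_A)$ gains a further $\lambda s/2$.

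In both cases, $\min F_{\mathcal S}$ decreases by at least $\frac\lambda2\min(\theta,\lambda/L_A)$. It is nonnegative and initially at most $\frac12\|\y\|^2$, which gives the bound. \hfill$\square$

\end{document}
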